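# Accelerated Randomized Methods with Partial Block Derivatives: Optimal Oracle Complexity on Product Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of a smooth convex function over a product of closed convex sets. The oracle returns only one piece of a block derivative at a time, and the constraint in a block may tie its pieces together. We determine how often each piece has to be evaluated, up to absolute constant factors and an additive logarithmic term. Let $\ell_j$ be the Lipschitz constant of piece $j$, and let $L_{i(j)}$ be the sum of these constants over its block. For every probability vector $\gamma$ on the pieces, we give a method that evaluates piece $j$ about $\sqrt{\min\{L_{i(j)},\ell_j/\gamma_j\}R^2/\varepsilon}$ times. In high dimension, no randomized method improves on this family of budgets. One vector $\gamma$ is shared by all blocks. Thus a piece is either evaluated at the rate of its whole block, or it competes with pieces of all other blocks as if the feasible set had no product structure. We also obtain the optimal total cost for arbitrary prices of the pieces, for both convex and strongly convex objectives.

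## Introduction

Accelerated block-coordinate methods rely on a match between the oracle and the feasible set. Dvurechensky, Gasnikov, Tyurin and Zholobov [1] isolate this match as an assumption, which they call Regularity of Prox-Mapping.

The last two applications of their framework have two levels: the feasible set is a product of blocks, and one oracle call gives less than a block derivative. In the first application the sets in the blocks are general, and all components of the block derivative are estimated whenever the block is drawn. In the second only one component is estimated, but each set must be a whole space or a box. This leaves the following question.

*If the constraints inside the blocks are arbitrary, how often does each piece of a block derivative have to be evaluated?*

One might expect that it suffices to find the best schedule for each block separately and then randomize over the blocks. We show that this is false. Smooth pieces can be evaluated much less often than the rest of their block, but all such savings come out of one budget common to all blocks.

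### Related Work

Accelerated random block-coordinate descent goes back to [2]. Separable constraints are treated in [1, 3], and arbitrary sampling probabilities in [4]. Suppose that there are $m$ pieces with Lipschitz constants $\ell_j$, and omit the factor $R/\sqrt\varepsilon$, or $\mu^{-1/2}\ln(1/\varepsilon)$ in the strongly convex case. Without constraints, $\sum_j\sqrt{\ell_j}$ calls suffice [5, 6]. With constraints inside the blocks, evaluating whole block derivatives costs $\sum_j\sqrt{L_{i(j)}}$.

The variance-reduced methods SEGA [7] and ASVRCD [8] allow non-separable constraints. If only the $\ell_j$ are known and one piece is sampled per iteration, the bound of [8] becomes $\sqrt m\sum_j\sqrt{\ell_j}$. Sketch descent under linear constraints is studied in [9].

Separate budgets for different oracles are the subject of [10]. Optimal budgets for two unconstrained blocks are obtained in [11], and saddle-point problems with many blocks are treated in [12, 13]. Lower bounds for restricted classes of block-coordinate methods appear in [14, 15]. We know of no published result that determines the complexity of the two-level problem.

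### Our Approach and Contributions

Our method makes unconstrained copies of the rarely evaluated pieces and ties them to the originals by an augmented Lagrangian term [19]. This restores Regularity of Prox-Mapping, so the method of [1, 4] applies. The error in the multipliers is bounded like the variance in [21], and the regularization is decreased as in [20].

Most of the work is in the lower bound. We replace Nesterov's chain [18] by a tree whose nodes are words in the alphabet of pieces. A node can be discovered only if it is a subsequence of the sequence of oracle calls, and a counting lemma bounds the total weight of such nodes. To cover all randomized methods, we use random rotations and flat regions, following [16, 17].

Our contributions are the following.

- We describe the achievable vectors of budgets for every partition into blocks and all Lipschitz constants (Theorems 1–3 and Corollary 1).
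- We show that the optimal total number of calls is of order
$$
\frac{R}{\sqrt\varepsilon}\,\min_{J\subseteq\{1,\dots,m\}}\Big\{\sum_{j\notin J}\sqrt{L_{i(j)}}+\Big(\sum_{j\in J}\ell_j^{1/3}\Big)^{3/2}\Big\}
$$
(Corollary 2). This never exceeds either of the two bounds above for constrained problems, and it can be polynomially smaller than both.
- We show that complexity is not additive over blocks. A product of $n$ identical blocks can cost $n^{3/2}$ times as much as one of them (Corollary 3).

Section 1 states the problem. Sections 2 and 3 give the method, Section 4 proves the lower bound, and Section 5 combines them.

## 1 Preliminaries

### 1.1 Notation

Let $E=E_1\times\dots\times E_m$ be a product of finite-dimensional Euclidean spaces. The components $x^{(j)}\in E_j$ are called *pieces*, and $\nabla_jf$ is the derivative with respect to piece $j$. The indices are partitioned into *blocks* $B_1,\dots,B_n$, and $i(j)$ is the number of the block containing $j$. We write
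$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
Given constants $\ell_j>0$ and a probability vector $\gamma\in\mathbb R^m$, put
$$
L_i=\sum_{j\in B_i}\ell_j,\qquad L=\sum_{j=1}^m\ell_j,\qquad \Lambda_j=\Lambda_j(\gamma)=\min\Big\{L_{i(j)},\frac{\ell_j}{\gamma_j}\Big\},
$$
with $\ell_j/0=+\infty$. Note that $\Lambda_j\ge\ell_j$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 1.2 Problem Statement and Assumptions

We consider the problem
$$
\min_{x\in Q}f(x),\qquad Q=Q_1\times\dots\times Q_n,
$$
where the sets $Q_i\subseteq\prod_{j\in B_i}E_j$ are closed and convex. We assume that there is a solution $x_*$ with $\|x_*\|\le R$, and write $f_*=f(x_*)$.

**Assumption 1 (Smoothness).** The function $f$ is convex and differentiable on $E$, and $D_f(x+h,x)\le\frac{\ell_j}{2}\|h\|^2$ whenever $h$ is supported in piece $j$.

For convex $f$, this is equivalent to $\nabla_jf$ being $\ell_j$-Lipschitz in $x^{(j)}$. As in [1], we call $f$ *$\mu$-strongly convex on $Q$* if $D_f(x,y)\ge\frac\mu2\|x-y\|^2$ for $x,y\in Q$.

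**Assumption 2 (Oracle).** A call to piece $j$ at a point $x\in E$ returns $f(x)$ and $\nabla_jf(x)$. There is no other access to $f$.

A *method* knows $Q$ and all the constants. It chooses its calls, its stopping time and its output $\hat x\in Q$ by arbitrary measurable rules from a random seed and the previous answers. The method constructed below uses no function values and accesses $Q$ only through projections onto the $Q_i$.

We need two standard inequalities; for the first, see [2].

**Lemma 1.** *Under Assumption 1:*

(a) *if $h$ is supported in a set $S$ of pieces, then $D_f(x+h,x)\le\frac12\big(\sum_{j\in S}\ell_j\big)\|h\|^2$;*

(b) *$\|\nabla_jf(x)-\nabla_jf(y)\|^2\le2\ell_jD_f(x,y)$ for all $x,y\in E$.*

*Proof.* (a) Let $t_j=\ell_j/\sum_{k\in S}\ell_k$, and let $h_j$ be the part of $h$ in piece $j$. By convexity,
$$D_f(x+h,x)\le\sum_{j\in S}t_jD_f(x+h_j/t_j,x)\le\sum_{j\in S}\frac{\ell_j}{2t_j}\|h_j\|^2 .$$
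(b) A gradient step from $x$ in piece $j$ with step size $1/\ell_j$ decreases the nonnegative function $D_f(\cdot,y)$ by at least $\|\nabla_jf(x)-\nabla_jf(y)\|^2/(2\ell_j)$. ∎

## 2 Lazy Accelerated Randomized Method

The inner routine is the method of [1] with non-uniform probabilities, which is a special case of ALPHA [4]. We include its short analysis, because we need it for a comparison point that is not a minimizer.

Let $X=\prod_aX_a$ be a product of closed convex sets. Let $F$ be convex and differentiable, with $D_F(\xi+h,\xi)\le\frac{M_a}{2}\|h\|^2$ whenever $h$ is supported in factor $a$.

> **Algorithm 1 (inner routine).** Input: $\xi_0\in X$ and positive integers $k_a$.
>
> Set $k=\sum_ak_a$, $p_a=k_a/k$, $\rho=1/\min_ap_a$, $A_0=1-1/\rho$ and $u_0=\xi_0$. For $t=0,\dots,k-1$:
>
> 1. Let $\alpha_{t+1}$ be the largest root of $A_{t+1}:=A_t+\alpha_{t+1}=\rho^2\alpha_{t+1}^2$. Put $\theta_t=\alpha_{t+1}/A_{t+1}$ and $y_t=(1-\theta_t)\xi_t+\theta_tu_t$.
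> 2. Draw $a$ with probability $p_a$. Obtain $u_{t+1}$ from $u_t$ by replacing its component $a$ with
> $$\tilde u^a=\arg\min_{v\in X_a}\Big\{\alpha_{t+1}\langle\nabla_aF(y_t),v\rangle+\frac{M_a}{2\rho^2p_a}\|v-u_t^a\|^2\Big\}.$$
> 3. Put $\xi_{t+1}=y_t+(\theta_t/p_a)(u_{t+1}-u_t)$.
>
> Output: $\xi_k$.

**Lemma 2.** *We have $\xi_k\in X$. For every $\xi\in X$ with $F(\xi)\le F(\xi_0)$,*
$$
\mathbb EF(\xi_k)-F(\xi)\le\frac{4\,(F(\xi_0)-F(\xi))}{\min_ak_a^2}+2\sum_a\frac{M_a}{k_a^2}\|\xi_0^a-\xi^a\|^2 .
$$

*Proof.* We have $A_1=1$ and $\theta_t=1/(\rho\sqrt{A_{t+1}})$, so $\theta_t$ decreases and $\theta_t\le p_a$. Also, $\sqrt{A_{t+1}}-\sqrt{A_t}\ge1/(2\rho)$, so $A_k\ge k^2/(4\rho^2)$.

For $u\in X_a$ and $c\in[0,1]$, the set $X_a(u,c)=(1-c)X_a+cu$ is a convex subset of $X_a$. It contains $u$ and grows as $c$ decreases. If $y_t^a\in X_a(u_t^a,\theta_t/p_a)$, then $\xi_{t+1}^a\in X_a(u_{t+1}^a,\theta_t/p_a)$, and hence $y_{t+1}^a\in X_a(u_{t+1}^a,\theta_{t+1}/p_a)$. Since $y_0=u_0$, feasibility follows by induction.

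Put $V(u)=\sum_a\frac{M_a}{2\rho^2p_a^2}\|u^a-\xi^a\|^2$, and let $\mathbb E_t$ denote expectation over the draw at step $t$. We use smoothness with $A_{t+1}\theta_t^2=\rho^{-2}$, then strong convexity of the problem in step 2, and then convexity of $F$:
$$
\begin{aligned}
A_{t+1}\mathbb E_tF(\xi_{t+1})&\le A_{t+1}F(y_t)+\sum_a\Big[\alpha_{t+1}\langle\nabla_aF(y_t),\tilde u^a-u_t^a\rangle+\frac{M_a}{2\rho^2p_a}\|\tilde u^a-u_t^a\|^2\Big]\\
&\le A_{t+1}F(y_t)+\alpha_{t+1}\langle\nabla F(y_t),\xi-u_t\rangle+V(u_t)-\mathbb E_tV(u_{t+1})\\
&\le A_tF(\xi_t)+\alpha_{t+1}F(\xi)+V(u_t)-\mathbb E_tV(u_{t+1}).
\end{aligned}
$$
Summing gives $A_k(\mathbb EF(\xi_k)-F(\xi))\le F(\xi_0)-F(\xi)+V(\xi_0)$, which implies the claim. ∎

Now fix a probability vector $\gamma$. We call the pieces in
$$J=\{j:\ \ell_j/\gamma_j<L_{i(j)}\}$$
*lazy*. For a collection of copies $s=(s_j)_{j\in J}$ with $s_j\in E_j$, let $x[s]$ be the point obtained from $x$ by replacing every lazy piece with its copy.

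Let $\mu>0$ and $0\le\nu\le\mu$, and suppose that $\varphi(x)=f(x)+\frac\nu2\|x\|^2$ is $\mu$-strongly convex on $Q$.

> **Algorithm 2 (one stage).** Input: $\bar x\in Q$, $\mu$, $\nu$.
>
> 1. Compute $\nabla_jf(\bar x)$ for $j\in J$, and define
> $$F(x,s)=f(x[s])+\frac\nu2\|x\|^2+\sum_{j\in J}\Big(\langle\nabla_jf(\bar x),x^{(j)}-s_j\rangle+8\Lambda_j\|x^{(j)}-s_j\|^2\Big).$$
> 2. As factors $X_a$, take the sets $Q_i$ with $M_a=17(L_i+\mu)$, and the spaces $E_j$ of the copies with $M_a=17(\Lambda_j+\mu)$.
> 3. Run Algorithm 1 from $(\bar x,(\bar x^{(j)})_{j\in J})$ with $k_a=\big\lceil34\sqrt{M_a/(17\mu)}\,\big\rceil$.
>
> Output: the $x$-component $x_+$ of the result.

**Lemma 3.** *Let $\Delta(x)=\varphi(x)-\min_Q\varphi$. Then $x_+\in Q$ and $\mathbb E\Delta(x_+)\le\Delta(\bar x)/3$. The expected number of calls to piece $j$ is at most $34\sqrt{\Lambda_j/\mu}+36$.*

*Proof.* The function $F$ is convex. The constants $M_a$ are valid by Lemma 1(a), because $\ell_j\le\Lambda_j\le L_{i(j)}$.

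A step in $Q_i$ calls only the non-lazy pieces of $B_i$, and for these $\Lambda_j=L_i$. A step in the copy $s_j$ calls only piece $j$. Factor $a$ is drawn $k_a$ times on average, which gives the number of calls.

Let $x_\nu$ minimize $\varphi$ on $Q$. By the optimality condition, every $x\in Q$ satisfies
$$\Delta(x)\ge D_f(x,x_\nu)\qquad\text{and}\qquad\Delta(x)\ge\frac\mu2\|x-x_\nu\|^2 .$$
When the copies equal the originals, $F$ equals $\varphi$. Let $(x_+,s_+)$ be the result of step 3. Lemma 2 with the comparison point $(x_\nu,(x_\nu^{(j)})_{j\in J})$ gives
$$
\mathbb EF(x_+,s_+)-\varphi(x_\nu)\le\frac{4}{34^2}\Delta(\bar x)+\frac{2\cdot17\mu}{34^2}\cdot2\|\bar x-x_\nu\|^2\le\frac18\Delta(\bar x).\tag{1}
$$
By convexity, $f(x[s])\ge f(x)-\sum_{j\in J}\langle\nabla_jf(x),x^{(j)}-s_j\rangle$. Substituting this into $F$ and minimizing over $s$, we get
$$
F(x,s)\ge\varphi(x)-\sum_{j\in J}\frac{\|\nabla_jf(x)-\nabla_jf(\bar x)\|^2}{32\Lambda_j}.
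$$
For $x\in Q$, we compare both derivatives with $\nabla_jf(x_\nu)$. By Lemma 1(b), the numerator is then at most $4\ell_j(\Delta(x)+\Delta(\bar x))$. Since $\sum_{j\in J}\ell_j/\Lambda_j=\sum_{j\in J}\gamma_j\le1$,
$$
F(x,s)-\varphi(x_\nu)\ge\tfrac78\Delta(x)-\tfrac18\Delta(\bar x).
$$
Together with (1), this gives $\mathbb E\Delta(x_+)\le\frac27\Delta(\bar x)$. ∎

The complete method is as follows. Given $\varepsilon>0$, put
$$t_*=\max\{0,\lceil\log_2(LR^2/\varepsilon)\rceil\},\qquad \mu_t=2^{t_*-t}\varepsilon/R^2 .$$
Let $x_0$ be the projection of $-\nabla f(0)/(L+\mu_0)$ onto $Q$. For $t=0,\dots,t_*$, obtain $x_{t+1}$ from $x_t$ by Algorithm 2 with $\mu=\nu=\mu_t$. Return $\hat x=x_{t_*+1}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\gamma$ be any probability vector. Then $\mathbb Ef(\hat x)-f_*\le\varepsilon$, and the expected number of calls to piece $j$ is at most*
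$$
117\sqrt{\Lambda_j(\gamma)R^2/\varepsilon}+36t_*+37 .
$$

*Proof.* Let $\varphi_t=f+\frac{\mu_t}2\|\cdot\|^2$ and $\Delta_t=\varphi_t-\min_Q\varphi_t$. Comparison with $x_*$ shows that the minimizer of $\varphi_t$ on $Q$ has norm at most $R$. Hence
$$\Delta_{t+1}(x)\le\Delta_t(x)+\tfrac12(\mu_t-\mu_{t+1})R^2 .$$
By Lemma 1(a) and convexity, $\varphi_0(x_0)\le\min_{x\in Q}\{\varphi_0(x)+\frac L2\|x\|^2\}$. Since $\mu_0\ge L$, we get $\Delta_0(x_0)\le\frac12\mu_0R^2$.

If $\mathbb E\Delta_t(x_t)\le\frac32\mu_tR^2$, then $\mathbb E\Delta_t(x_{t+1})\le\frac12\mu_tR^2$ by Lemma 3, and so $\mathbb E\Delta_{t+1}(x_{t+1})\le\frac32\mu_{t+1}R^2$. By induction,
$$\mathbb Ef(\hat x)\le\varphi_{t_*}(x_*)+\tfrac12\mu_{t_*}R^2\le f_*+\varepsilon .$$
The number of calls follows from Lemma 3 and $34\sum_{t\ge0}2^{-t/2}<117$. ∎

**Remark 1.** Every block contains a non-lazy piece, since otherwise $L_i<L_i\sum_{j\in B_i}\gamma_j$. So the method makes no more projections onto the sets $Q_i$ than oracle calls. The query points $x[s]$ may be infeasible.

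## 3 Extension for Strongly Convex Functions

For a strongly convex objective, it is enough to repeat Algorithm 2 without regularization.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $f$ be $\mu$-strongly convex on $Q$, and let $\varepsilon<LR^2$. For every probability vector $\gamma$, expected error $\varepsilon$ is reached with at most*
$$
\Big(34\sqrt{\Lambda_j(\gamma)/\mu}+36\Big)\big\lceil\log_3(LR^2/\varepsilon)\big\rceil+1
$$
*expected calls to piece $j$.*

*Proof.* Start from the projection of $-\nabla f(0)/L$ onto $Q$. As above, its error is at most $LR^2/2$. Now apply Lemma 3 repeatedly with $\nu=0$. ∎

## 4 Lower Complexity Bound

### 4.1 Counting Subsequences

Let $\pi$ be a probability vector on a finite alphabet $S$. The *weight* of a word $w=w_1\dots w_t$ is $\pi_w=\pi_{w_1}\cdots\pi_{w_t}$, and the empty word has weight 1. Subsequences need not be contiguous.

**Lemma 4.** *Suppose that each letter $j$ occurs $n_j$ times in the sequence $j_1,\dots,j_k$. Then the total weight $M$ of all distinct words that are subsequences of it satisfies*
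$$
M\le2\Big(\sum_{j\in S}\frac{\pi_j}{n_j+1}\Big)^{-1}.
$$

*Proof.* For $t=0,\dots,k$, let $\mathcal W_t$ be the set of subsequences of $j_1,\dots,j_t$. Let $m_t$ be the weight of $\mathcal W_t\setminus\mathcal W_{t-1}$, where $\mathcal W_{-1}=\emptyset$. Thus $M=\sum_tm_t$.

Fix $t$ and consider the words $wj\notin\mathcal W_t$ with $w\in\mathcal W_t$. Since $\mathcal W_t$ is closed under taking prefixes, none of these words is a prefix of another. They therefore describe disjoint events for an infinite sequence of independent letters, and their total weight is at most 1.

Let $a_j(t)$ be the last position of $j$ among $1,\dots,t$, or $0$ if there is none. If $w\in\mathcal W_r\setminus\mathcal W_{r-1}$ and $a_j(t)\le r\le t$, then $wj\notin\mathcal W_t$. Hence
$$
\sum_j\pi_j\sum_{r=a_j(t)}^tm_r\le1 .
$$
Multiply by $m_t$ and sum over $t$. For fixed $j$, the level sets of $a_j$ split $\{0,\dots,k\}$ into $n_j+1$ intervals. An interval $I$ contributes
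$$\sum_{r,t\in I,\ r\le t}m_rm_t\ge\frac12\Big(\sum_{t\in I}m_t\Big)^2 .$$
By the Cauchy–Schwarz inequality, $M\ge\sum_j\pi_j\frac{M^2}{2(n_j+1)}$. ∎

### 4.2 Hard Instances

Fix $\mu>0$, $b\ge1$, a probability vector $\gamma$ with support $S$, and numbers $K_j$ such that
$$
6\le K_j\le\sqrt{\Lambda_j(\gamma)/\mu},\qquad j\in S.\tag{2}
$$
For a block that does not meet $S$, we take $Q_i=\{0\}$ and let $f$ not depend on its variables. Such blocks are omitted from the formulas below. Every remaining block has $L_i\ge36\mu$.

**The feasible set.** Let $Z$ be a product of copies of $\mathbb R^d$, one for each piece. Let $Z_i\subseteq Z$ be the subspace corresponding to $B_i$, and let $P_i$ be the orthogonal projection onto it. Put $E_j=\mathbb R^d\times Z_{i(j)}$ and write $x^{(j)}=(z_j,s_j)$. To each $x$ we attach two vectors in $Z$:
$$
z=(z_j)_j,\qquad \bar s=\sum_j\sqrt{\ell_j/L_{i(j)}}\;s_j .
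$$
Both have norm at most $\|x\|$. Let $Q_i$ be the linear subspace given by
$$s_j=\sqrt{\ell_j/L_i}\;P_iz,\qquad j\in B_i .$$
On $Q$ we have $\bar s=z$ and $\|x\|^2=2\|z\|^2$. So a coordinate of $z$ can be read either from its own piece or, through $\bar s$, from its whole block.

**The tree.** For $j\in S$ put
$$
\bar K=\sum_{k\in S}\gamma_kK_k,\qquad\pi_j=\frac{\gamma_jK_j}{\bar K},\qquad\tau_j=\frac{3}{\min\{K_j,\bar K\}}\le\frac12,\qquad q_j=1-\tau_j .
$$
Let $\bar\tau=\sum_j\pi_j\tau_j$ and $T=\lceil16b\bar K\rceil$. Since $\sum_j\pi_j/K_j=1/\bar K$, we have $3/\bar K\le\bar\tau\le6/\bar K$, and therefore
$$
48b\le\bar\tau T\le102b.\tag{3}
$$
For a word $w$, let $q_w$ be the product of the $q_j$ over its letters. The set $\mathcal T$ of *nodes* consists of the words over $S$ of lengths $1,\dots,T$. A *frame* is an orthonormal system $(v_u)_{u\in\mathcal T}$ in $Z$ such that $v_{wj}$ lies in the $j$-th copy of $\mathbb R^d$.

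For a node $u$ with last letter $k$, define
$$
\phi_u(z)=\frac{\langle v_u,z\rangle}{\sqrt{\pi_u\tau_k}},\qquad
r_u(x)=\sum_{j\in S}\pi_j\phi_{uj}(z)-\phi_u(\bar s),\qquad
\omega_u=\begin{cases}\pi_uq_k/\tau_k,&|u|<T,\\ \pi_uq_k,&|u|=T.\end{cases}
$$
For $|u|=T$ the sum in $r_u$ is omitted. Thus $r_u$ compares a node, read from its block, with the average of its children, each read from its own piece. Put $\lambda_u=\sqrt{\omega_u}\,r_u$ and
$$
f_0(x)=\frac12\sum_{u\in\mathcal T}\lambda_u(x)^2+\frac12\|\bar s\|^2-\sum_{j\in S}\pi_j\phi_j(z).
$$

**Lemma 5.** (a) *If $h$ is supported in piece $j$, then $\langle\nabla^2f_0\,h,h\rangle\le\frac{\ell_j}{4\mu}\|h\|^2$.*

(b) *The minimizer $x^\circ$ of $f_0$ on $Q$ has*
$$z^\circ=\sum_{wj\in\mathcal T}\sqrt{\pi_{wj}\tau_j}\;q_w\,v_{wj}.$$
*Moreover, $\|z^\circ\|\le1$, and $f_0(x)-f_0(x^\circ)\ge\frac12\|z-z^\circ\|^2$ on $Q$.*

*Proof.* (a) Let $u$ end in $k$, so that $\omega_u\le\pi_u/\tau_k$. By (2), the squared coefficients of $\langle v_{uj},z\rangle$ and $\langle v_u,\bar s\rangle$ in $\lambda_u$ are at most
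$$
\frac{\pi_j}{\tau_k\tau_j}\le\frac{\gamma_jK_j^2}{9}\le\frac{\ell_j}{9\mu}
\qquad\text{and}\qquad
\frac1{\tau_k^2}\le\frac{K_k^2}9\le\frac{L_{i(k)}}{9\mu},
$$
respectively. Let $h$ have the single nonzero piece $(z_j,s_j)$. Then only the child $uj$ can contribute to $\lambda_u(h)$, and $\bar s=\sqrt{\ell_j/L_{i(j)}}\,s_j$ lies in $Z_{i(j)}$. By orthonormality, $\sum_u\lambda_u(h)^2\le\frac{2\ell_j}{9\mu}\|h\|^2$. Also $\|\bar s\|^2\le\frac{\ell_j}{36\mu}\|h\|^2$. Adding these bounds proves (a).

(b) On $Q$, the function $f_0$ is a quadratic in $z$ whose Hessian is at least the identity. Its gradient at $z^\circ$ lies in the span of the frame, so it suffices to check the derivatives in the coordinates $\phi_u$.

We have $\phi_{wj}(z^\circ)=q_w$. Hence $r_{wj}=-\tau_jq_w$ at an inner node and $r_{wj}=-q_w$ at a leaf. In both cases $\omega_ur_u=-\pi_uq_u$. The derivative in $\phi_{wj}$ is therefore
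$$
-\pi_{wj}q_w+\pi_{wj}q_wq_j+\pi_{wj}\tau_jq_w=0 .
$$
The first term comes from $r_w$, or from the linear part of $f_0$ if $w$ is empty. The second comes from $r_{wj}$, and the third from $\frac12\|z\|^2$. Finally,
$$\|z^\circ\|^2=\bar\tau\sum_{|w|<T}\pi_wq_w^2\le\bar\tau\sum_{t\ge0}(1-\bar\tau)^t=1.\qquad∎$$

We now flatten each term near zero. The width of the flat region is proportional to $\|x\|$, which lets us handle queries of any size.

Let $G$ be the sum, over all $u$, of the absolute values of the coefficients with which the inner products enter $\lambda_u$. It depends neither on $d$ nor on the frame, and $\sum_u|\lambda_u(x)|\le G\|x\|$. Put $\beta=e^{-150b}$. Choose $\delta>0$ so small that $\eta=G\delta$ satisfies
$$\eta\le\beta^2,\qquad 4\eta+|\mathcal T|\delta^2\le\min_j\frac{\ell_j}{4\mu}.$$
Define
$$
f(x)=\frac12\sum_{u\in\mathcal T}\big(|\lambda_u(x)|-\delta\|x\|\big)_+^2+\eta\|x\|^2+\frac12\|\bar s\|^2-\sum_{j\in S}\pi_j\phi_j(z).\tag{4}
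$$

**Lemma 6.** *The function $f$ satisfies Assumption 1 with constants $\ell_j/(2\mu)$ and is $\frac12$-strongly convex on $Q$. Its minimizer on $Q$ has norm at most 2, and*
$$
f(x)-f_*\ge\tfrac12\|z-z^\circ\|^2-2\eta,\qquad x\in Q.\tag{5}
$$

*Proof.* Let $g$ be the first term of (4). It is the sum of the functions $\frac12p_+^2$ with $p(x)=\pm\lambda_u(x)-\delta\|x\|$, and for each $u$ at most one of the two is nonzero at any point. Away from the origin, $g$ has a locally Lipschitz gradient. It is homogeneous of degree two, so it is continuously differentiable on $E$.

Along a line with direction $h$ that avoids the origin, the second derivative of $\frac12p_+^2$ equals $\mathbf 1_{p>0}(p')^2+p_+p''$ almost everywhere. Here $-\delta\|h\|^2/\|x\|\le p''\le0$ and $p_+\le|\lambda_u(x)|$. Therefore
$$
-\eta\|h\|^2\le g''\le\sum_u\big(|\lambda_u(h)|+\delta\|h\|\big)^2\le\sum_u\lambda_u(h)^2+(2\eta+|\mathcal T|\delta^2)\|h\|^2 .
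$$
It follows that
$$\|\bar s(h)\|^2\le 2D_f(x+h,x)\le\langle\nabla^2f_0\,h,h\rangle+(4\eta+|\mathcal T|\delta^2)\|h\|^2 .$$
By continuity, this holds for all $x$ and $h$. With Lemma 5(a), it gives the claims on convexity and smoothness.

Since $a^2-2|a|t\le(|a|-t)_+^2\le a^2$ for $t\ge0$, we have $f_0\le f\le f_0+\eta\|x\|^2$. So $f_*\le f_0(x^\circ)+2\eta$, and (5) follows from Lemma 5(b). Taking $x=x_*$ in (5) gives $\|x_*\|\le\sqrt2(1+2\sqrt\eta)\le2$. ∎

### 4.3 Randomized Methods

We draw the frame at random. For each $j\in S$ independently, the vectors $v_{wj}$ form a uniformly distributed orthonormal system in $\mathbb R^d$.

Run a method on (4), and let $j_1,j_2,\dots$ be the pieces it calls. Let $W_t$ be the set of nodes that are subsequences of $j_1,\dots,j_t$. Let $x_{t+1}$ be the point produced after $t$ calls, whether it is the next query or the output.

**Lemma 7.** *Fix an integer $N'$ and $0<\zeta\le\delta/G$. Let $d$ be large enough in terms of $|\mathcal T|$, $N'$ and $\zeta$. Then, with probability at least $7/8$, every produced point $x=x_{t+1}$ with $t\le N'$ satisfies*
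$$
|\langle v_u,z\rangle|\le\zeta\|x\|\quad\text{and}\quad|\langle v_u,\bar s\rangle|\le\zeta\|x\|\qquad\text{for all }u\in\mathcal T\setminus W_t.\tag{6}
$$

*Proof.* Differentiating (4) gives
$$
\nabla_jf(x)=\sum_uc_u\nabla_j\lambda_u+c\,x^{(j)}+\nabla_j\Big(\frac12\|\bar s\|^2-\sum_k\pi_k\phi_k(z)\Big).
$$
The scalars $c_u$, $c$ and $f(x)$ depend on the frame only through its inner products with $z$ and $\bar s$. The vector $\nabla_j\lambda_u$ involves at most the frame vectors $v_u$ and $v_{uj}$, and the last term involves at most $v_j$.

Consider a modified oracle that, at call $t+1$, drops the terms $c_u\nabla_j\lambda_u$ with $u\notin W_t$. Its answer is determined by the query, the inner products, and the vectors $v_u$ with $u\in W_{t+1}$.

If $u\notin W_t$, then no child of $u$ is in $W_t$. So (6) implies $|\lambda_u(x)|\le\delta\|x\|$, and hence $c_u=0$. The two oracles therefore give the same run as long as (6) holds, and it suffices to prove the lemma for the modified oracle.

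Fix $u$, and condition on the seed and on all other frame vectors. Then $v_u$ is uniform on the unit sphere of a subspace $Y$ of dimension at least $d-|\mathcal T|$. Until $u$ enters $W_t$, the run depends on $v_u$ only through adaptively chosen linear measurements, two for each point. There are at most $\kappa=2(N'+1)$ of them.

Project the measurement vectors onto $Y$, orthonormalize them in order, and complete them to $\kappa$ vectors. Given any initial part of the measurements, the remaining component of $v_u$ is uniform on a sphere in the orthogonal complement. So the $\kappa$ results have the same law as the first $\kappa$ coordinates of $v_u$. The projection of $v_u$ onto the span of these vectors thus has expected squared norm at most $\kappa/(d-|\mathcal T|)$.

If (6) fails for $u$, this projection has norm greater than $\zeta$. By Markov's inequality and a union bound, the probability of failure is at most $|\mathcal T|\kappa/\big((d-|\mathcal T|)\zeta^2\big)$. This is at most $1/8$ for large $d$. ∎

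**Theorem 3.** *Let $\mu,R,N>0$ and $b\ge1$. Let $\gamma$ be a probability vector with support $S$, and let the $K_j$ satisfy (2). There are spaces $E_j$, linear subspaces $Q_i$ and a family $\mathcal F$ of functions with the following properties.*

1. *Every $f\in\mathcal F$ satisfies Assumption 1, is $\mu$-strongly convex on $Q$, and has $\|x_*\|\le R$.*
2. *Suppose that, on every $f\in\mathcal F$, the expected numbers $N_j$ of calls made by a method satisfy*
$$
\sum_jN_j\le N\qquad\text{and}\qquad\sum_{j\in S}\frac{\gamma_jK_j}{N_j+1}\ge\frac1b.\tag{7}
$$
*Then $\mathbb Ef(\hat x)-f_*\ge e^{-300b}\mu R^2$ for some $f\in\mathcal F$.*

The number $N$ affects only the dimension.

*Proof.* Choose $\zeta\le\delta/G$ with $3\zeta\sqrt{|\mathcal T|}\le\beta/2$, and choose $d$ by Lemma 7 with $N'=\lceil8N\rceil$. Let $\mathcal F$ consist of the functions $\frac{\mu R^2}{2}f(2x/R)$, where $f$ is given by (4) and the frame is arbitrary. Property 1 follows from Lemma 6. After rescaling, it remains to show that the expected error on (4), averaged over the random frame, is at least $2\beta^2$.

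Let $M$ be the total weight of the words over $S$ that are subsequences of the whole sequence of calls. The bound in Lemma 4 is a concave function of $(n_j)$. By Jensen's inequality and (7), $\mathbb EM\le2b\bar K\le T/8$. Hence $M\le T/2$ with probability at least $3/4$.

With probability at least $7/8$, the method makes at most $N'$ calls. So, with probability at least $1/2$, both of these events and the event of Lemma 7 occur. We work on this intersection.

Let $U$ be the set of words of length less than $T$ that are not subsequences of the calls. All words of length less than $T$ have total weight $T$, so $U$ has weight at least $T/2$. Let $\tau(w)$ be the sum of the $\tau_j$ over the letters of $w$. Since $\sum_{|w|<T}\pi_w\tau(w)\le\bar\tau T^2/2$, the weighted mean of $\tau(w)$ over $U$ is at most $\bar\tau T$. Also, $q_w\ge4^{-\tau(w)}$ because $\tau_j\le1/2$.

Let $P$ be the orthogonal projection onto the span of the vectors $v_{wj}$ with $w\in U$. By Lemma 5(b), Jensen's inequality and (3),
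$$
\|Pz^\circ\|^2=\bar\tau\sum_{w\in U}\pi_wq_w^2\ge\frac{\bar\tau T}{2}\,16^{-\bar\tau T}\ge24\cdot16^{-102b}\ge24\beta^2 .
$$
Let $\hat z$ correspond to the output $\hat x\in Q$. If $\|\hat z-z^\circ\|\le1$, then $\|\hat x\|\le3$. None of the nodes $wj$ with $w\in U$ is a subsequence of the calls, so (6) then gives $\|P\hat z\|\le\beta/2$. In either case, $\|\hat z-z^\circ\|\ge4\beta$.

By (5), $f(\hat x)-f_*\ge8\beta^2-2\eta\ge4\beta^2$. This holds with probability at least $1/2$, which proves the theorem. ∎

## 5 Examples of Applications

In this section, complexity means the worst case over all dimensions, all sets $Q_i$ and all admissible functions. The partition and the constants $\ell_j$ are fixed.

### 5.1 Prescribed Budgets

For budgets $N_1,\dots,N_m\ge1$, put
$$
\sigma=\min_{J\subseteq\{1,\dots,m\}}\max\Big\{\max_{j\notin J}\frac{L_{i(j)}}{N_j^2},\ \sum_{j\in J}\frac{\ell_j}{N_j^2}\Big\},
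$$
where an empty maximum is zero.

**Corollary 1.** *Expected error $\sigma R^2$ can be reached with $O(N_j+\ln(2+L/\sigma))$ expected calls to each piece $j$. Every method with at most $N_j$ expected calls to each piece $j$ has worst-case expected error at least $c\,\sigma R^2$, where $c>0$ is absolute.*

*Proof.* Take an optimal $J$ and a probability vector with $\gamma_j\ge\ell_j/(\sigma N_j^2)$ on $J$. Then $\Lambda_j\le\sigma N_j^2$ for all $j$, and Theorem 1 gives the upper bound.

For the lower bound, let $S=\{j:L_{i(j)}\ge\sigma N_j^2\}$. Taking $J=S$ in the definition of $\sigma$ shows that $\sum_{j\in S}\ell_j/N_j^2\ge\sigma$. Let $\gamma_j$ be proportional to $\ell_j/N_j^2$ on $S$ and zero elsewhere. Then $\Lambda_j\ge\sigma N_j^2$ on $S$. Apply Theorem 3 with $\mu=\sigma/36$, $K_j=6N_j$ and $b=1$. ∎

Since $\sigma$ is homogeneous of degree $-2$ in the budgets, the two bounds match once the budgets exceed the logarithmic term.

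### 5.2 Total Cost

Suppose that a call to piece $j$ costs $c_j>0$. Put
$$
C_*=\min_{J\subseteq\{1,\dots,m\}}\Big\{\sum_{j\notin J}c_j\sqrt{L_{i(j)}}+\Big(\sum_{j\in J}(c_j^2\ell_j)^{1/3}\Big)^{3/2}\Big\}.
$$

**Corollary 2.** *For all sufficiently small $\varepsilon$, the optimal expected cost of reaching expected error $\varepsilon$ is $\Theta(C_*R/\sqrt\varepsilon)$. For functions that are $\mu$-strongly convex on $Q$ with $\mu\le\min_j\ell_j/36$, it is*
$$\Theta\Big(\frac{C_*}{\sqrt\mu}\ln\frac{\mu R^2}{\varepsilon}\Big).$$

*Proof.* Choose $C>0$ so that the numbers
$$
\gamma_j=\min\Big\{\frac{c_j\sqrt{L_{i(j)}}}{C},\ \Big(\frac{c_j\sqrt{\ell_j}}{C}\Big)^{2/3}\Big\}
$$
sum to 1. Taking as $J$ the set where the second term is smaller gives $C_*\le2C$. Taking an optimal $J$ gives $1\le C_*/C+(C_*/C)^{2/3}$, so $C\le3C_*$.

By construction, $c_j\sqrt{\Lambda_j(\gamma)}=C\gamma_j$. Hence $\sum_jc_j\sqrt{\Lambda_j}=C$, and Theorems 1 and 2 give the upper bounds.

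For the lower bounds, let $\mu\le\min_j\ell_j/36$ and $K_j=\sqrt{\Lambda_j/\mu}\ge6$. Then $\sum_jc_j\le C/(6\sqrt\mu)$. If the expected cost is at most $bC/(2\sqrt\mu)$, the Cauchy–Schwarz inequality gives
$$
\sum_j\frac{\gamma_jK_j}{N_j+1}=\frac C{\sqrt\mu}\sum_j\frac{\gamma_j^2}{c_j(N_j+1)}\ge\frac{C/\sqrt\mu}{\sum_jc_j(N_j+1)}\ge\frac1b .
$$
So Theorem 3 applies. In the strongly convex case take $b=\frac1{300}\ln\frac{\mu R^2}{2\varepsilon}$. In the convex case take $b=1$ and $\mu=2e^{300}\varepsilon/R^2$. In both cases the error is at least $2\varepsilon$. ∎

**Remark 2.** For unit prices and blocks consisting of one piece, $C_*=\sum_j\sqrt{\ell_j}$, which is the rate of [5, 6]. In general, $J=\emptyset$ corresponds to evaluating whole block derivatives. The choice $J=\{1,\dots,m\}$ ignores the product structure. With unit prices, its value is at most $\sqrt m\sum_j\sqrt{\ell_j}$ by Hölder's inequality.

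### 5.3 Blocks with One Stiff Piece

Let each of the $n$ blocks contain one *stiff* piece with constant 1 and $r$ *soft* pieces with constant $\lambda\le1/r$.

**Corollary 3.** *For sufficiently small $\varepsilon$, the optimal average number of calls per soft piece is*
$$\Theta\Big(\sqrt{\min\{1,nr\lambda\}R^2/\varepsilon}\Big).$$
*The lower bound holds for any finite budget of calls to the stiff pieces. With unit prices,*
$$C_*=\Theta\big(n+\min\{nr,(nr)^{3/2}\sqrt\lambda\}\big).$$

*Proof.* Here $1\le L_i\le2$. Let $\gamma$ be uniform on the soft pieces, so that $\Lambda_j=\min\{L_i,nr\lambda\}$ for them. Theorem 1 gives the upper bound.

For the lower bound, take $b=1$, $\mu=2e^{300}\varepsilon/R^2$ and $K_j=K=\sqrt{\Lambda_j/\mu}$. If the average of $N_j$ over the soft pieces is at most $K-1$, then (7) holds by convexity, and Theorem 3 applies.

In the formula for $C_*$, the stiff pieces contribute at least $n$ for every $J$. At least half of the soft pieces lie on the same side of $J$, which gives the second term. The choices $J=\emptyset$ and $J=\{\text{soft pieces}\}$ attain the bound. ∎

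Thus the number of calls that a soft piece needs grows with the number of *other* blocks, although no constraint connects it to them. This happens already for $r=1$.

For $\lambda=r^{-3}$ and $r\ge\sqrt n$, one block has $C_*=\Theta(1)$, while $n$ blocks have $C_*=\Theta(n^{3/2})$. Without constraints the corresponding constant is $\Theta(n)$.

For $\lambda=r^{-3}/n$ we get $C_*=\Theta(n)$. In this case whole block derivatives cost $\Theta(nr)$, ignoring the product structure costs $\Theta(n^{3/2})$, and the bound of [8] quoted in the Introduction is $\Theta(n^{3/2}\sqrt r)$.

## Conclusion

We determined the oracle complexity of smooth convex minimization over product sets when block derivatives are evaluated in pieces. The optimal budgets are indexed by a single probability vector on all pieces, and the lower bound already holds when every $Q_i$ is a known linear subspace.

The upper bounds hold in every dimension. The lower bound uses pieces whose dimension is exponential in the depth of the tree, and we did not optimize its constant. It does not exclude faster methods for low-dimensional pieces, such as single coordinates. Our results are for the Euclidean setup and an exact oracle, and we do not know whether the additive logarithmic term in Theorem 1 can be removed.

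## References

1. P. Dvurechensky, A. Gasnikov, A. Tyurin, V. Zholobov. Unifying framework for accelerated randomized methods in convex optimization. arXiv:1707.08486.
2. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22, 2012.
3. O. Fercoq, P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.* 25, 2015.
4. Z. Qu, P. Richtárik. Coordinate descent with arbitrary sampling I: algorithms and complexity. arXiv:1412.8060.
5. Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.
6. Yu. Nesterov, S. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM J. Optim.* 27, 2017.
7. F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: variance reduction via gradient sketching. arXiv:1809.03054.
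8. F. Hanzely, D. Kovalev, P. Richtárik. Variance reduced coordinate descent with acceleration: new method with a surprising application to finite-sum problems. arXiv:2002.04670.
9. I. Necoara, M. Takáč. Randomized sketch descent methods for non-separable linearly constrained optimization. arXiv:1808.02530.
10. A. Ivanova, E. Vorontsova, D. Pasechnyuk, A. Gasnikov, P. Dvurechensky, D. Dvinskikh, A. Tyurin. Oracle complexity separation in convex optimization. arXiv:2002.02706.
11. D. Kovalev, A. Gasnikov, G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439.
12. N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656.
13. J. Zhang, P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387.
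14. G. Lan, Y. Zhou. An optimal randomized incremental gradient method. arXiv:1507.02000.
15. M. Li, P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727.
16. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.
17. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
18. Yu. Nesterov. *Lectures on Convex Optimization.* Springer, 2018.
19. M. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.* 4, 1969.
20. Z. Allen-Zhu, E. Hazan. Optimal black-box reductions between optimization objectives. *NeurIPS*, 2016.
21. L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.* 24, 2014.
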